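\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\ul}{\underline}
\newcommand{\bs}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title{On the Degrees of Freedom of Gaussian ISI Channels\\ Whose Taps Vary in a Convex Set:\\ Periodic Optimality and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a real Gaussian intersymbol interference (ISI) channel whose vector of $k+1$ taps varies arbitrarily inside a known compact convex set $\cK$. Neither terminal knows the taps or their law. When $\cK$ is a product of intervals, this is the model of Moshksar, who asked whether inserting zeros in the codewords can keep the rate from saturating as the power $P$ grows. We prove that the capacity is $\frac d2\log P+o(\log P)$, where $d$ is the growth rate of an explicit maximum of ranks. The number $d$ is always rational, and it is achieved by cancelling the uncertain part of the output on a periodic set of time slots. For a product of intervals this scheme is periodic zero insertion, the remainder is $O(\log\log P)$, and the denominator of $d$ is at most $5^k$. If the intervals constrain the gains of known integer filters instead of single taps, then $d$ can still be approximated, but no algorithm decides whether $d>1/3565$, even for one fixed $k$. The same holds for Rician multipath fading that is independent in time and has a known, singular tap covariance. When $d=0$, the capacity is zero if $\cK$ contains the origin and of order $\log\log P$ otherwise. For a product of intervals with positive radii we find the exact coefficient of $\log\log P$. It shows that independent uniform taps need not be the worst case.
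\end{abstract}

\section{Introduction}
\subsection{Summary of prior art}
Moshksar \cite{Mo} introduced a Gaussian intersymbol interference (ISI) channel whose $i^{th}$ tap moves, under an unknown law, inside an interval of centre $c_i$ and radius $r_i$. That paper derives a rate for Gaussian codebooks which stops growing once the power $P$ passes a threshold. It also shows that, under independent uniform taps, the rate stays bounded whenever all code symbols have size at least a constant multiple of $\sqrt P$. It ends by asking whether zeros in the codewords can prevent this saturation.

More is known when the law of the taps is given. Lapidoth and Moser \cite{LM} showed that flat fading of finite entropy rate limits the growth of capacity to $\log\log P$. Koch and Lapidoth \cite{KL} showed that the coefficient of $\log\log P$ remains one for any finite number of fading paths. Lapidoth \cite{La} found this coefficient for fading matrices in which some entries are deterministic zeros. None of these results allows a nonzero component of the channel to be known exactly. Such a component appears in the recent work of Orellana and others \cite{Or}, who use subspace alignment on a channel matrix $F+sG$ with one unknown scalar $s$ per block. In the channel studied here, every output has its own unknowns and neighbouring outputs share their inputs.

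Algorithmic obstacles to evaluating capacity have been established for finite-state channels \cite{EP,BSP}, and have recently been reported for feedback capacity \cite{Ma} and for Gaussian relay networks \cite{Net}. We know of no earlier undecidability result for the degrees of freedom of a single scalar linear Gaussian link with finitely many taps and integer parameters.

\subsection{Summary of contributions}
We let the tap vector range over an arbitrary compact convex set $\cK$. Besides the model of \cite{Mo}, this covers a channel made of a few physical paths, each with a known shape spread over several taps and a gain confined to an interval. The question is the following.

\textit{How fast does the capacity grow with $P$, and which signals achieve that growth?}

The transmitter can shape its signal so that the uncertain part of the output vanishes at chosen time slots. Theorem~1 shows that the best such scheme attains the degrees of freedom $d$ of the channel. It also shows that the chosen slots can be taken periodic and that $d$ is rational, even when the channel coefficients are transcendental. In the model of \cite{Mo} the scheme is periodic zero insertion, and Theorem~2 makes $d$ computable by bounding its denominator.

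Theorem~3 shows that this last step is impossible once the taps are coupled. The degrees of freedom are then a rational number that can be approximated to any accuracy, but no algorithm finds the fraction for every channel. Theorem~4 treats the case $d=0$. Together these results answer the question in \cite{Mo} for all centres and radii: the capacity never saturates unless it is identically zero.

Several tools are borrowed. The converse bounds an entropy with an auxiliary output density, as in \cite{LM}, and conditions on the sizes of the signals, in the spirit of \cite{La}. Counting ranks one power level at a time is familiar from the deterministic models of \cite{ADT}. The monotone amplitudes in Theorem~4 follow \cite{KL}, and the matrix encoding of words in Theorem~3 goes back to Paterson \cite{Pa}.

Section~II gives the model and the results. Section~III evaluates $d$ in several cases. Sections~IV and~V contain the code and the converse, Section~VI proves undecidability, and Section~VII concludes. Theorems~2 and~4 are proved in the appendices.

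\subsection{Notations}
Vectors are underlined, random quantities are bold, and logarithms have base~2. For time indices, $[a,b]$ and $(a,b]$ are intervals of integers. For sets, $A\pm B=\{a\pm b:a\in A,\,b\in B\}$. The submatrix of $F$ with rows $I$ and columns $J$ is $F_{I,J}$. Entropy and differential entropy are $H(\cdot)$ and $h(\cdot)$. Constants in $O(\cdot)$ depend only on the channel.

Let $\cX$ be the space of finitely supported real sequences on $\Z$, with the usual inner product. For $\ul g=(g_0,\dots,g_k)$ and $t\in\Z$, let $\ul g[t]\in\cX$ have the entry $g_i$ at position $t-i$ for $0\le i\le k$ and zeros elsewhere. Thus
\[
\langle \ul g[t],\ul x\rangle=(\ul g*\ul x)_t=\sum_{i=0}^kg_ix_{t-i}.
\]
For a subspace $\cV\subset\R^{k+1}$ and $B\subset\Z$, put $\cV[B]:=\mathrm{span}\{\ul g[t]:\ul g\in\cV,\ t\in B\}$.

\section{System model and summary of results}
Fix $k\ge1$ and a nonempty compact convex set $\cK\subset\R^{k+1}$. The channel is
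\begin{equation}
\bs y_t=\sum_{i=0}^k\bs h_{t,i}\bs x_{t-i}+\bs z_t,\qquad t=1,\dots,n+k,
\end{equation}
where the $\bs z_t$ are independent $\mathrm N(0,1)$ variables. A uniform message $\bs W$ of rate $R$ is mapped to a codeword that vanishes outside $[1,n]$ and satisfies $\sum_t\E[\bs x_t^2]\le nP$. We assume the following about the taps.
\begin{enumerate}[(i)]
\item The vector $\ul{\bs h}_t=(\bs h_{t,0},\dots,\bs h_{t,k})$ lies in $\cK$ for every $t$.
\item The taps are independent of the message and the noise. Their joint law is otherwise arbitrary, and the terminals know only $\cK$.
\end{enumerate}
The capacity $C^*$ is the supremum of the rates at which the average error probability can be made to vanish uniformly over all such laws. The model of \cite{Mo} is the \emph{box}
\begin{equation}
\label{box}
\cK=\prod_{i=0}^k[c_i-r_i,c_i+r_i],\qquad r_i\ge0 .
\end{equation}

For general $\cK$, fix a point $\ul c$ in its relative interior and define
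\begin{equation}
\cV:=\mathrm{span}(\cK-\cK),\qquad u:=\dim\cV,\qquad \cS:=\mathrm{span}\,\cK=\cV+\R\ul c .
\end{equation}
If $\ul x\perp\cV[B]$, then the output at each $t\in B$ is $(\ul c*\ul x)_t+\bs z_t$, whatever the taps are. For finite $B$, the number of dimensions delivered in this way is
\begin{equation}
\label{rho}
\rho(B):=\dim\big\{((\ul c*\ul x)_t)_{t\in B}:\ul x\perp\cV[B]\big\}=\dim\cS[B]-\dim\cV[B].
\end{equation}
It is invariant under shifts of $B$. Put $d_n:=\max_{B\subset[1,n]}\rho(B)$.

\begin{thm}
For every nonempty compact convex set $\cK$, the following hold.
\begin{enumerate}[(a)]
\item The limit $d:=\lim_{n\to\infty}d_n/n$ exists, and for every $n$,
\begin{equation}
\label{sand}
nd\le d_n\le nd+k .
\end{equation}
\item The number $d$ is rational. There are an integer $L\ge1$ with $Ld\in\Z$ and an $L$-periodic set $B\subset\Z$ such that $\rho(B\cap[1,NL])\ge NLd$ for every $N\ge1$.
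\item As $P\to\infty$,
\begin{equation}
\label{main}
\frac d2\log P-O(1)\le C^*\le\frac d2\log P+o(\log P).
\end{equation}
If $\cV$ has a basis of rational vectors, as it does for every box, then $o(\log P)$ can be replaced by $O(\log\log P)$.
\end{enumerate}
\end{thm}
\begin{proof}
Part (a) is proved in Section~III, part (b) and the lower bound in Section~IV, and the upper bound in Section~V.
\end{proof}

The lower bound is proved under the peak constraint $|x_t|\le\sqrt P$, for every message, and for all tap vectors within $\ell_1$-distance $P^{-1/2}$ of the affine space $\ul c+\cV$. Thus (\ref{main}) also describes a channel whose ``known'' components are known only to precision $\epsilon$, as long as $P\le\epsilon^{-2}$. The upper bound is proved for one known law, uniform or Gaussian, and it allows output feedback. This gives the next result.

\begin{coro}
Let the $\ul{\bs h}_t$ be i.i.d.\ Gaussian with known mean $\ul c$ and a known covariance matrix whose range is $\cV$. Then the capacity, with or without feedback, obeys Theorem~1(c).
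\end{coro}

For a box, let $U:=\{i:r_i>0\}$, and set $c_i=0$ for $i\notin[0,k]$. The condition $\ul x\perp\cV[B]$ says that $x_j=0$ for all $j\in B-U$, so the optimal scheme is periodic zero insertion. Also, $\rho(B)$ is the rank of $[c_{t-j}]_{t\in B,\,j\notin B-U}$. Hence
\begin{equation}
\label{boxd}
d_n=\max\big\{|B|:\ B\subset[1,n],\ J\subset\Z,\ |J|=|B|,\ (B-J)\cap U=\emptyset,\ \det[c_{t-j}]_{t\in B,j\in J}\ne0\big\}.
\end{equation}
In words, $d$ is the density of the largest nonsingular submatrix of the channel matrix that contains no uncertain entry.

\begin{thm}
For a box, the denominator of $d$ is at most $5^k$. If the centres and radii are rational, the fraction $d$ can be computed from them.
\end{thm}
\begin{proof}
See Appendix~A.
\end{proof}

\begin{thm}
Let $k=5425$ and $u=2840$. No algorithm, given integer vectors $\ul c,\ul g_1,\dots,\ul g_u\in\Z^{k+1}$, decides whether $d>1/3565$ for
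\begin{equation}
\label{para}
\cK=\Big\{\ul c+\sum_{p=1}^us_p\,\ul g_p:\ s_1,\dots,s_u\in[-1,1]\Big\}.
\end{equation}
Moreover, no computable function of these vectors bounds the denominator of $d$ or the period $L$ in Theorem~1(b).
\end{thm}
\begin{proof}
See Section~VI.
\end{proof}

By Corollary~1, Theorem~3 also applies to the Rician channel with mean $\ul c$ and tap covariance $\sum_p\ul g_p\ul g_p^T$. We have not tried to minimize $k$ or $u$.

Proposition~1 below shows that $d=0$ exactly when $\ul c\in\cV$. The last theorem covers this case.

\begin{thm}
Suppose $\ul c\in\cV$. If $\ul0\in\cK$, then $C^*=0$ for all $P$. If $\ul0\notin\cK$, the following hold as $P\to\infty$.
\begin{enumerate}[(a)]
\item $\frac1{k+1}\log\log P-O(1)\le C^*\le\log\log P+O(1)$.
\item Let $\cK$ be a box with all radii positive. Let $a$ and $b$ be the least and the greatest index $i$ with $|c_i|>r_i$, and put $\kappa:=\min\{a,k-b\}$. Then
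\begin{equation}
\label{ll}
\frac{\log\log P-\log\log\log P}{\kappa+1}-O(1)\le C^*\le\frac{\log\log P}{\kappa+1}+O(1).
\end{equation}
\item For the box in (b), independent uniform taps permit the rate $(1-o(1))\log\log P$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~B.
\end{proof}

Independent uniform taps are called the worst case in \cite{Mo} because they have the largest entropy. They are not the worst case for capacity when $\kappa\ge1$. For $\ul c=(0,1,0)$ and arbitrarily small positive radii, another law halves the capacity at high power.

\section{Exploring the number $d$ in Theorem~1}
\begin{lem}
Let $B_1,B_2$ be finite, with every element of $B_1$ smaller than every element of $B_2$. Then
\begin{equation}
\label{glue}
\rho(B_1\cup B_2)=\rho(B_1)+\rho(B_2)-\dim(\cS[B_1]\cap\cS[B_2])+\dim(\cV[B_1]\cap\cV[B_2]),
\end{equation}
and therefore
\begin{equation}
\label{add}
\rho(B_1)+\rho(B_2)-k\le\rho(B_1\cup B_2)\le\rho(B_1)+\rho(B_2).
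\end{equation}
\end{lem}
\begin{proof}
Apply the formula for the dimension of a sum of subspaces to both terms of (\ref{rho}). In (\ref{glue}), the second intersection lies inside the first. The first is supported on $[\min B_2-k,\max B_1]$, which has at most $k$ points.
\end{proof}

By (\ref{add}), $d_n$ is subadditive and $d_n-k$ is superadditive. Fekete's lemma gives $d=\inf_nd_n/n=\sup_n(d_n-k)/n$, which is Theorem~1(a).

\begin{proposition}
If $\ul c\in\cV$, then $d=0$. If $\ul c\notin\cV$, then $d\ge 2/(u^2+u+2)$. If $u\ge1$, then $d\le1/2$. For $1\le u\le k$ and Lebesgue almost every $(\ul c,\ul g_1,\dots,\ul g_u)$, the set (\ref{para}) has
\[
d=\frac1{u+1}.
\]
\end{proposition}
\begin{proof}
If $\ul c\in\cV$, then $\cS=\cV$ and $\rho\equiv0$. Otherwise $\cS$ has an echelon basis, whose first nonzero indices form a set $E$ of size $u+1$. Choose $B\subset[1,n]$ greedily from the left so that the sets $t-E$, $t\in B$, are disjoint. Each choice excludes at most $\binom{u+1}2$ later times, so $|B|\ge2n/(u^2+u+2)$. The shifted basis vectors have distinct last nonzero positions and are thus independent. Hence $\rho(B)=|B|$.

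We always have $\rho(B)\le|B|$. If $u\ge1$, then $\dim\cV[B]\ge|B|$, since the shifts of a nonzero vector are independent. For $B\subset[1,n]$ this gives $\rho(B)\le n+k-|B|$, and so $d\le1/2$.

For the last claim, let $\varphi_B(q)$ be the largest possible dimension of the span of the shifts, by $t\in B$, of $q$ vectors of $\R^{k+1}$. Outside a countable union of proper algebraic sets, any $q$ of the vectors $\ul c,\ul g_1,\dots,\ul g_u$ attain $\varphi_B(q)$, for all $q$ and all finite $B$. Dimension is submodular, so $\varphi_B$ is concave on $[0,u+1]$, with $\varphi_B(0)=0$. Therefore
\[
\rho(B)=\varphi_B(u+1)-\varphi_B(u)\le\frac{\varphi_B(u+1)}{u+1}\le\frac{n+k}{u+1}.
\]
For $B=(u+1)\Z\cap[1,n]$, the first $u+1$ unit vectors show that $\varphi_B(u+1)=(u+1)|B|$. For this set, $\rho(B)=|B|$.
\end{proof}

In particular, one fluctuating path that is not proportional to a nonzero $\ul c$ costs exactly half of the degrees of freedom, however weak that path is. For boxes, $d$ depends on the arithmetic of the delays.

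\begin{proposition}
Let $\cK$ be a box.
\begin{enumerate}[(a)]
\item If $c_0\ne0$ and $U=[s,k]$ with $1\le s\le k$, then $d=s/(s+k)$.
\item If exactly one index $i_0\notin U$ has $c_{i_0}\ne0$, then $d$ is the largest density of a set of integers in which no two elements differ by $|i-i_0|$ for any $i\in U$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $B=J$ consist of runs of $s$ consecutive times repeated with period $s+k$. The matrix in (\ref{boxd}) is then triangular with diagonal $c_0$ and has no uncertain entry. This gives $d\ge s/(s+k)$.

Conversely, take any pair $B,J$ in (\ref{boxd}), and let $J+U$ consist of $q$ maximal runs of consecutive integers. Then $|J+U|\ge|J|+q(k-s)$. Each $t\in B$ lies outside $J+U$. Its row is nonzero, so $(t,t+s]$ meets $J+U$ and contains the start of a run. Hence $|B|\le qs$. The disjoint sets $B$ and $J+U$ lie in $[1-k,n+k]$, so $n+2k\ge2|B|+|B|(k-s)/s=|B|(s+k)/s$.

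(b) A nonzero determinant in (\ref{boxd}) forces $J=B-i_0$. The remaining condition is that $t-t'+i_0\notin U$ for all $t,t'\in B$.
\end{proof}

Finding the density in (b) is Motzkin's problem. For two coprime differences $p$ and $q$ it equals $\lfloor(p+q)/2\rfloor/(p+q)$ \cite{CG}. For example, a known direct path with uncertain echoes at delays $2$ and $3$ has $d=2/5$ and capacity $\frac15\log P+O(\log\log P)$.

\section{The structure of the optimal code}
\subsection{A periodic set of time slots}
We prove Theorem~1(b). The past influences the future through a pair of subspaces, and there may be infinitely many such pairs. We will find one that recurs along an optimal set.

\emph{Step 1: A set that is nearly optimal on every interval.} Let $B_n\subset[-n,n]$ attain $d_{2n+1}$. An interval $I\subset[-n,n]$ leaves intervals $I_-$ and $I_+$ on its two sides. By (\ref{sand}) and (\ref{add}),
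\[
(2n+1)d\le\rho(B_n)\le(|I_-|d+k)+\rho(B_n\cap I)+(|I_+|d+k).
\]
Identify sets with their indicator sequences in the compact space $\{0,1\}^{\Z}$. Every limit point $B$ of the $B_n$ satisfies
\begin{equation}
\label{geo}
\rho(B\cap I)\ge|I|d-2k\quad\text{for all finite intervals }I .
\end{equation}
The sets with this property form a nonempty, closed, shift-invariant family. By Birkhoff's recurrence theorem \cite[Ch.~1]{Fu}, such a family has a member in which every finite word that occurs recurs with bounded gaps. Fix such a member $B$.

\emph{Step 2: States.} Let $\cX_t\subset\cX$ consist of the sequences that vanish at all positions $j\le t-k$. The \emph{state at time $t$} of a possibly infinite set $A\subset(-\infty,t]$ is
\[
\big(\cV[A]\cap\cX_t,\ \cS[A]\cap\cX_t\big).
\]
Both spaces are supported on $(t-k,t]$, and we view them as subspaces of $\R^k$. They can only grow when $A$ grows. They have finite bases, each element of which is a finite combination of shifted vectors. Hence $A$ has the same state as $A\cap(t-l,t]$ for some finite $l$.

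Now append a set $F\subset(t,t']$, which we regard as a binary word of length $t'-t$. Since $\cV[F]\subset\cX_t$,
\[
\cV[A\cup F]\cap\cX_t=(\cV[A]\cap\cX_t)+\cV[F],\qquad \cV[A]\cap\cV[F]=(\cV[A]\cap\cX_t)\cap\cV[F].
\]
The same identities hold for $\cS$. By the first identity, the old state and the word determine the state at time $t'$. By the second and (\ref{glue}), they also determine the \emph{gain} $\rho(A\cup F)-\rho(A)$ when $A$ is finite.

\emph{Step 3: A cycle without loss.} Choose $t_0$ at which the sum of the two dimensions in the state of $B\cap(-\infty,t_0]$ is largest, and call this state $\sigma$. Choose $l$ so that $B\cap(t_0-l,t_0]$ already has state $\sigma$. Let $t_0<t_1<\cdots$ be the successive times at which this word of length $l$ ends in $B$. The differences $L_j:=t_j-t_{j-1}$ are bounded.

Put $A_j:=B\cap(t_0-l,t_j]$. Its state at time $t_j$ contains $\sigma$ and is contained in the state of $B\cap(-\infty,t_j]$. By maximality, it equals $\sigma$. Thus the word of $B$ on $(t_{j-1},t_j]$ leads from $\sigma$ to $\sigma$, with an integer gain $\gamma_j$ that depends only on the word.

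Appending this word $N$ times to $A_0$ and using (\ref{sand}) gives $\rho(A_0)+N\gamma_j\le(l+NL_j)d+k$. Since $N$ is arbitrary, $\gamma_j\le L_jd$. On the other hand, (\ref{sand}) and (\ref{geo}) give, for every $i$,
\[
\sum_{j=1}^i(L_jd-\gamma_j)=(t_i-t_0)d-\rho(A_i)+\rho(A_0)\le3k .
\]
The summands are nonnegative and take finitely many values, so one of them is zero. Its word has a length $L$ and the integer gain $Ld$. By the upper bound in (\ref{add}), $N$ consecutive copies of this word have $\rho\ge NLd$. Repeating the word periodically proves Theorem~1(b).

\subsection{The encoder and the decoder}
Assume $d>0$, and let $B$ now be the periodic set of Theorem~1(b). Call $\ul x\in\cX$ a \emph{pulse} if $\ul x\perp\cV[B]$ and $(\ul c*\ul x)_t\ne0$ for some $t\in B$. The least such $t$ is its \emph{onset}. The set of all onsets is $L$-periodic.

There are at least $Ld$ onsets in each period. To see this, let $n=NL$. The inputs supported on $[1-k,n]$ and orthogonal to $\cV[B\cap[1,n]]$ produce a space of outputs on $B\cap[1,n]$ of dimension at least $nd$. Restricting their support to $[1,n-k]$ costs at most $2k$ dimensions. The remaining inputs are orthogonal to all of $\cV[B]$, and their outputs vanish outside $[1,n]$. An echelon basis of their output space yields at least $nd-2k$ onsets in $[1,n]$. Now let $N\to\infty$.

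Fix $Ld$ pulses whose onsets are distinct modulo $L$. For a block length $n$, take all their shifts by multiples of $L$ that are supported in $[1,n]$. These are $M=nd-O(1)$ pulses with distinct onsets. Each position is covered by a bounded number of them. Hence there is a constant $\beta>0$ such that every linear combination with coefficients in $[-\beta\sqrt P,\beta\sqrt P]$ satisfies $|x_t|\le\sqrt P$.

Order the pulses by onset. The map from the $M$ coefficients to the values of $\ul c*\ul x$ at the $M$ onsets is then triangular. Its diagonal entries have size at least a constant $\alpha>0$. The image of the cube of coefficients therefore has volume at least $(2\alpha\beta\sqrt P)^M$. Choose in this image a maximal set of points at mutual Euclidean distance at least $7\sqrt M$, and use the corresponding inputs as codewords. Balls of radius $7\sqrt M$ around these points cover the image, and each has volume at most $(98\pi e)^{M/2}$. The number of codewords is thus at least
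\[
\Big(\frac{2\alpha\beta\sqrt P}{\sqrt{98\pi e}}\Big)^M .
\]

The decoder reads the outputs at the onsets and selects the nearest point. Suppose each tap vector is within $\ell_1$-distance $P^{-1/2}$ of $\ul c+\cV$. Then $|\bs y_t-(\ul c*\ul x)_t|\le1+|\bs z_t|$ at every onset. Decoding is correct whenever the $M$ noise samples have norm at most $2\sqrt M$. The probability of this event tends to one and depends on neither the message nor the taps. This proves the lower bound in (\ref{main}).

\section{The converse}
Choose a basis $\ul g_1,\dots,\ul g_u$ of $\cV$, rational if possible, and so small that the set (\ref{para}) lies in $\cK$. Let
\[
\ul{\bs h}_t=\ul c+\sum_{p=1}^u\bs s_{t,p}\,\ul g_p ,
\]
where the $\bs s_{t,p}$ are independent and uniform on $[-1,1]$. For Corollary~1, take instead i.i.d.\ nondegenerate Gaussian vectors $\ul{\bs s}_t\in\R^u$. We use only that $\ul{\bs s}_t$ has a finite second moment and that $h(\langle\ul{\bs s}_t,\ul v\rangle)\ge\log\|\ul v\|_\infty-O(1)$. We allow feedback, so $\bs x_t$ is a function of $(\bs W,\bs y_1,\dots,\bs y_{t-1})$.

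Define the \emph{level} $\bs\ell_t$ as the least nonnegative integer such that $|(\ul g_p*\ul{\bs x})_t|\le2^{\bs\ell_t}$ for all $p$. Using the additive noise when $\bs\ell_t=0$ and the taps otherwise, we get $h(\bs y_t|\bs W,\bs y_1,\dots,\bs y_{t-1})\ge\E[\bs\ell_t]-O(1)$. Hence
\begin{equation}
\label{fano}
I(\bs W;\ul{\bs y})\le h(\ul{\bs y})-\sum_t\E[\bs\ell_t]+O(n).
\end{equation}

Fix $N\ge k$ and split the outputs into blocks of length $N$. The last block is completed by further channel uses with zero input. We study one block and label its times $1,\dots,N$. It involves the $N+k$ inputs at positions $[1-k,N]$.

\subsection{A determinant bound}
Consider the list of vectors in $\R^{N+k}$ consisting of all $\ul g_p[t]$ with $t\in[1,N]$ and all unit vectors. Let $\tau_N$ be the least nonzero absolute value of a determinant whose $N+k$ rows come from this list. If the $\ul g_p$ are rational with common denominator $b$, then $\tau_N\ge b^{-(N+k)}$.

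\begin{lem}
Let $0\le\ell_1,\dots,\ell_N\le\lambda$ be integers, and put $D:=\mathrm{diag}(2^{\ell_t})$. There is an $N\times(N+k)$ matrix $G$ with the following properties.
\begin{enumerate}[(i)]
\item If $\|\ul x\|_\infty\le2^\lambda$ and $|(\ul g_p*\ul x)_t|\le2^{\ell_t}$ for all $p$ and all $t\in[1,N]$, then $((\ul c*\ul x)_t)_{t=1}^N=G\ul\xi$ for some $\ul\xi$ with $\|\ul\xi\|_\infty\le1$.
\item $\frac12\log\det(D^2+GG^T)\le\sum_t\ell_t+\lambda d_N+\log(1/\tau_N)+O(N)$.
\end{enumerate}
\end{lem}
\begin{proof}
Give $\ul g_p[t]$ the weight $\ell_t$ and each unit vector the weight $\lambda$. Go through the list in order of nondecreasing weight, keeping each vector that is independent of those already kept. The kept vectors are the rows of an invertible matrix $T$. Let $w_j$ be the weight of row $j$. For $0\le i<\lambda$, the rows of weight at most $i$ form a basis of $\cV[B_i]$, where
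\[
B_i:=\{t\in[1,N]:\ell_t\le i\}.
\]
Let $A$ have the rows $\ul c[1],\dots,\ul c[N]$. Put $F:=AT^{-1}$ and $G:=F\,\mathrm{diag}(2^{w_j})$. Then (i) holds with $\ul\xi=\mathrm{diag}(2^{-w_j})T\ul x$.

The Cauchy--Binet formula gives
\begin{equation}
\label{cb}
\det(D^2+GG^T)=\det(D)^2\sum_{|I|=|J|}\det(F_{I,J})^2\,4^{\sum_{j\in J}w_j-\sum_{t\in I}\ell_t},
\end{equation}
where the empty minor equals one. Row $t$ of $F$ lists the coordinates of $\ul c[t]$ in the chosen basis. So the submatrix of $F$ with rows $B_i$ and columns $\{j:w_j>i\}$ represents the vectors $\ul c[t]$, $t\in B_i$, modulo $\cV[B_i]$. Its rank is $\rho(B_i)\le d_N$.

Suppose $\det(F_{I,J})\ne0$. The columns of $F_{I,J}$ with $w_j>i$ are independent. Splitting their rows into those inside and those outside $B_i$ shows that
\[
|\{j\in J:w_j>i\}|\le d_N+|\{t\in I:\ell_t>i\}| .
\]
Summing over $i=0,\dots,\lambda-1$, we find that the exponent in (\ref{cb}) is at most $\lambda d_N$ in every nonzero term.

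Finally, $|\det(F_{I,J})|=|\det T'|/|\det T|$, where $T'$ is $T$ with its rows $J$ replaced by the rows $I$ of $A$. Hadamard's inequality gives $|\det T'|\le2^{O(N)}$, while $|\det T|\ge\tau_N$. The sum in (\ref{cb}) has at most $2^{2N+k}$ terms, and (ii) follows.
\end{proof}

\subsection{The entropy of the output}
Let $\bs\lambda$ be the least integer with $\bs\lambda\ge\max_t\bs\ell_t$ and $\|\ul{\bs x}\|_\infty\le2^{\bs\lambda}$, where $\ul{\bs x}$ denotes the inputs of the block. Apply Lemma~2 to each value of $(\ul{\bs\ell},\bs\lambda)$. The outputs of the block can then be written as
\[
\ul{\bs y}^{\mathrm b}=\bs G\ul{\bs\xi}+\bs D\ul{\bs\nu},\qquad\|\ul{\bs\xi}\|_\infty\le1,\qquad|\bs\nu_t|\le\|\ul{\bs s}_t\|_1+|\bs z_t| .
\]
Put $\bs\Omega:=\bs D^2+\bs G\bs G^T$. The matrix $[\bs G\ \bs D]^T\bs\Omega^{-1}[\bs G\ \bs D]$ is an orthogonal projection, so
\[
\E\big[(\ul{\bs y}^{\mathrm b})^T\bs\Omega^{-1}\ul{\bs y}^{\mathrm b}\big]\le\E\big[\|\ul{\bs\xi}\|_2^2+\|\ul{\bs\nu}\|_2^2\big]=O(N).
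\]
This step needs no independence between the levels and the noise. Bounding the conditional entropy by the cross-entropy with $\mathrm N(\ul0,\bs\Omega)$ gives
\[
h(\ul{\bs y}^{\mathrm b})\le H(\ul{\bs\ell},\bs\lambda)+h(\ul{\bs y}^{\mathrm b}|\ul{\bs\ell},\bs\lambda)\le H(\ul{\bs\ell},\bs\lambda)+\tfrac12\E[\log\det\bs\Omega]+O(N).
\]
A nonnegative integer variable of mean $\mu$ has entropy at most $\log(e(1+\mu))$. Therefore, by Lemma~2(ii),
\begin{equation}
\label{blk}
h(\ul{\bs y}^{\mathrm b})-\sum_{t=1}^N\E[\bs\ell_t]\le d_N\E[\bs\lambda]+(N+1)\log(1+\E[\bs\lambda])+\log\frac1{\tau_N}+O(N).
\end{equation}

We have $\bs\lambda\le\frac12\log(1+\|\ul{\bs x}\|_2^2)+O(1)$, and each input belongs to at most two blocks. By Jensen's inequality, the average of $\E[\bs\lambda]$ over the blocks is at most $\Lambda+O(1)$, where $\Lambda:=\frac12\log(1+2NP)$. Sum (\ref{blk}) over the blocks and use (\ref{fano}), (\ref{sand}) and Fano's inequality. Every achievable rate then satisfies
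\begin{equation}
R\le\Big(d+\frac kN\Big)\Lambda+2\log(1+\Lambda)+\frac1N\log\frac1{\tau_N}+O(1),
\end{equation}
uniformly in $N\ge k$ and $P$. Letting $P\to\infty$ and then $N\to\infty$ proves the upper bound in (\ref{main}). If the basis is rational, then $\frac1N\log(1/\tau_N)=O(1)$, and $N=\lceil\log P\rceil$ gives the remainder $O(\log\log P)$. This completes the proofs of Theorem~1 and Corollary~1.

\section{Undecidability}
An instance of Post's correspondence problem consists of pairs of words $(\alpha_a,\beta_a)$. It asks whether some nonempty sequence of indices makes the concatenation of the $\alpha$'s equal to that of the $\beta$'s. Neary \cite{Ne} proved that this is undecidable for five pairs. We may encode the words over the alphabet $\{1,2\}$. We may also prescribe the first index, since its five values can be tried in turn. Thus it is undecidable whether
\begin{equation}
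\label{pcp}
\alpha_1\alpha_{a_1}\cdots\alpha_{a_l}=\beta_1\beta_{a_1}\cdots\beta_{a_l}
\end{equation}
holds for some $l\ge0$ and $a_1,\dots,a_l\in[1,5]$.

Let $\mathrm{val}(\cdot)$ be the value of a word in base $3$. It is injective on words over $\{1,2\}$. Following \cite{Pa}, put
\[
M_a:=\begin{bmatrix}3^{|\alpha_a|}&0&\mathrm{val}(\alpha_a)\\0&3^{|\beta_a|}&\mathrm{val}(\beta_a)\\0&0&1\end{bmatrix},\qquad
\ul v_0:=\begin{bmatrix}\mathrm{val}(\alpha_1)\\ \mathrm{val}(\beta_1)\\1\end{bmatrix},\qquad
\ul w:=\begin{bmatrix}1\\-1\\0\end{bmatrix}.
\]
Then (\ref{pcp}) is equivalent to $\ul w^TM_{a_l}\cdots M_{a_1}\ul v_0=0$. We construct a channel in which the gaps between the elements of $B$ spell out such a product. A solution will permit one unusually short gap in each period.

\subsection{The channel}
Each element of $B$ will carry a vector $\ul\theta=(\xi,\eta,\ul v)\in\R\times\R\times\R^3$. Here $\xi$ is the delivered symbol, $\eta$ records the preceding gap, and $\ul v$ holds the product. For each $\delta\in[1,33]$ we impose a rule on a pair $\ul\theta,\ul\theta'$, where $a$ ranges over $[1,5]$:
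\[
\begin{array}{lll}
\text{opening gap,}&\delta=23+a:&\eta'=a\xi',\quad\ul v'=M_a\ul v;\\
\text{closing gap,}&\delta=23-a:&\eta=a\xi,\quad\eta'=0,\quad\ul v'=\ul v;\\
\text{test gap,}&\delta=17:&\ul w^T\ul v=0,\quad\eta'=0,\quad\ul v'=\xi'\ul v_0;\\
\text{any other gap,}&\delta\in[1,33]:&\xi=0.
\end{array}
\]
These are $20+25+5+22=72$ scalar equations. Write equation $e\in[1,72]$ as $\phi_e(\ul\theta)=\psi_e(\ul\theta')$, with integer linear forms $\phi_e,\psi_e$ that may be zero. Let $\delta_e$ be its gap.

Put $Q:=155$ and $k:=35Q=5425$. On a window $(x_0,\dots,x_k)$, let $\ul\theta:=(x_0,\dots,x_4)$ and impose the constraints
\begin{equation}
\label{win}
\begin{aligned}
&x_{77}=x_0,\\
&x_{4+e}=\psi_e(\ul\theta),\qquad x_{4+e+\delta_eQ}=\phi_e(\ul\theta)&&\text{for }e\in[1,72],\\
&x_j=0&&\text{whenever }(j\bmod Q)\in[78,154].
\end{aligned}
\end{equation}
There are $1+144+35\cdot77=2840$ constraints. Each has the form $(\ul g_p*\ul x)_k=0$ for an integer vector $\ul g_p$. Let $\ul c:=(0,\dots,0,1)$, and define $\cK$ by (\ref{para}).

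Then $\ul x\perp\cV[B]$ if and only if the window $(x_{t-k},\dots,x_t)$ obeys (\ref{win}) for each $t\in B$. Denote the first five entries of this window by $\ul\theta_t=(\xi_t,\eta_t,\ul v_t)$. We have $(\ul c*\ul x)_t=\xi_t$.

\begin{lem}
\begin{enumerate}[(a)]
\item Let $\ul x\perp\cV[B]$, and let $t,t'\in B$ with $0<t'-t<34Q$. If $Q$ does not divide $t'-t$, then $\xi_{t'}=0$. If $t'-t=\delta Q$, then $(\ul\theta_t,\ul\theta_{t'})$ obeys the rule for $\delta$.
\item Let $B\subset Q\Z$ be finite. Suppose vectors $\ul\theta_t$, $t\in B$, are given, and that $(\ul\theta_t,\ul\theta_{t'})$ obeys the rule for $\delta$ whenever $t'-t=\delta Q$ with $\delta\in[1,33]$. Then these vectors arise from some $\ul x\perp\cV[B]$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Put $\Delta:=t'-t$. Entry $j$ of the window of $t'$ is entry $j+\Delta$ of the window of $t$, provided $j+\Delta\le k$. If $Q\nmid\Delta$, then $\Delta$ or $\Delta+77$ has its residue in $[78,154]$. Both of these entries equal $\xi_{t'}$, so $\xi_{t'}=0$. If $\Delta=\delta_eQ$, then entry $4+e$ of the later window equals both $\psi_e(\ul\theta_{t'})$ and $\phi_e(\ul\theta_t)$.

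(b) In each window, prescribe the first five entries and those in (\ref{win}). Set all other inputs to zero. Two windows can prescribe the same input only through indices that are congruent modulo $Q$. Each of the residues $0,\dots,4$ and $77$ has a single prescribed index, and the residues in $[78,154]$ always receive zero. The residue $4+e$ has two prescribed indices, at distance $\delta_eQ$, and equation $e$ makes the two values agree.
\end{proof}

\subsection{Proof of Theorem~3}
We show that $d>1/(23Q)=1/3565$ if and only if (\ref{pcp}) has a solution. All gaps below are measured in units of $Q$.

Suppose $a_1,\dots,a_l$ is a solution. Let $B$ start at $Q$, and let its successive gaps repeat the list
\[
23+a_1,\ 23-a_1,\ \dots,\ 23+a_l,\ 23-a_l,\ 17 .
\]
Elements that are not consecutive are at least $34$ apart, so only consecutive pairs are subject to a rule. Choose all the $\xi_t$ freely. Set $\eta_t=a\xi_t$ after a gap $23+a$, and $\eta_t=0$ otherwise. Set $\ul v_t=\xi_t\ul v_0$ at the first element and after each test gap, and propagate $\ul v_t$ by the rules. Every test is passed because $\ul w^TM_{a_l}\cdots M_{a_1}\ul v_0=0$. By Lemma~3(b), $\rho(B\cap[1,n])=|B\cap[1,n]|$. Hence
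\[
d\ge\frac{2l+1}{Q\,(23(2l+1)-6)}>\frac1{23Q}.
\]

Now suppose there is no solution, and let $B\subset[1,n]$ be arbitrary. A space of dimension $\rho(B)$ contains a vector with at least $\rho(B)$ nonzero coordinates. So some $\ul x\perp\cV[B]$ has $\xi_t\ne0$ at $\rho(B)$ or more times $t\in B$. Keep only these times. By Lemma~3(a), each gap between consecutive kept times is an opening gap, a closing gap, a test gap, or a \emph{break} of length at least $34$. Consider a maximal run of gaps that contains no break.
\begin{itemize}
\item At the left end of a closing gap $23-a$ we have $\eta=a\xi\ne0$. Unless this gap is the first of the run, the rules force the preceding gap to be $23+a$.
\item The run contains at most one test gap. Two successive tests would give $\xi\,\ul w^TM_{a_l}\cdots M_{a_1}\ul v_0=0$ with $\xi\ne0$, where $a_1,\dots,a_l$ label the opening gaps between them. This would solve (\ref{pcp}).
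\end{itemize}
Hence the sum of $\delta-23$ over the run is at least $-5-6=-11$. Each break contributes at least $11$, so the sum over all gaps is also at least $-11$. It follows that $n/Q\ge23(\rho(B)-1)-11$, and therefore $d\le1/(23Q)$. This proves the first claim.

Finally, suppose a bound $b$ on the denominator of $d$ could be computed. Compute $d_n$ for some $n>kb^2$ by exhaustive search. Distinct fractions with denominators at most $b$ differ by at least $b^{-2}$. So (\ref{sand}) would identify $d$, contradicting the first claim. The denominator of $d$ divides $L$, so $L$ has no computable bound either.\hfill$\blacksquare$

\section{Summary and concluding remarks}
For taps that vary in any compact convex set, the degrees of freedom are attained by cancelling the uncertainty on a periodic set of time slots. In the model of \cite{Mo}, three behaviours occur. If some nonzero tap is known exactly, the capacity grows like $\log P$ and periodic zero insertion attains its leading term. If every interval contains zero, the capacity is zero. In all other cases it has order $\log\log P$. Coupling the taps preserves the rationality of $d$ and the optimality of periodic schemes, but it makes the exact evaluation of $d$ algorithmically impossible.

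Two matters remain open. We have not found the exact second term of the capacity when $d>0$. When $d=0$, we have found the coefficient of $\log\log P$ only for boxes with all radii positive. For other sets, including boxes with identically zero taps, Theorem~4(a) gives only bounds.

\section*{Appendix~A; Proof of Theorem~2}
Define the polynomial
\[
Z_n(\zeta):=\sum_{B,J}\big(\det[c_{t-j}]_{t\in B,j\in J}\big)^2\,\zeta^{|B|},
\]
where the sum runs over $B,J\subset[1,n]$ with $|B|=|J|$ and $(B-J)\cap U=\emptyset$. No cancellation occurs in this sum. Requiring $J\subset[1,n]$ removes at most $k$ columns from a matrix in (\ref{boxd}). Hence $d_n-k\le\deg Z_n\le d_n$, and $\frac1n\deg Z_n\to d$.

Expand each squared determinant as a signed sum over pairs of bijections $\pi,\pi':B\to J$ with $t-\pi(t)$ and $t-\pi'(t)$ in $[0,k]$. We generate $(B,J,\pi,\pi')$ by scanning $t=1,\dots,n$. At step $t$ we decide whether $t\in J$, then whether $t\in B$, and, if $t\in B$, the values $\pi(t)$ and $\pi'(t)$. For each of the last $k$ columns we store one of five labels: outside $J$, or inside $J$ and so far used by neither map, by $\pi$ only, by $\pi'$ only, or by both.

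These labels suffice to enforce injectivity and the condition $(t-J)\cap U=\emptyset$. They also give the change of sign. Indeed, the inversions created by $\pi(t)$ correspond to the columns to its right that $\pi$ has already used, and likewise for $\pi'$. Surjectivity is enforced by requiring each column to be outside $J$ or used by both maps when it leaves the memory or the scan ends. It follows that $Z_n=\ul a^TT^n\ul b$, where $\ul a,\ul b$ are constant vectors and $T$ is a $5^k\times5^k$ matrix with entries in $\R[\zeta]$.

We work in the algebraically closed field of complex Puiseux series in $1/\zeta$. The degree extends to this field, with $\deg(fg)=\deg f+\deg g$ and $\deg(f+g)\le\max\{\deg f,\deg g\}$. For large $n$, the Jordan form of $T$ gives
\[
Z_n=\sum_jp_j(n)\mu_j^n,
\]
where the $\mu_j$ are distinct nonzero eigenvalues of $T$ and the $p_j$ are nonzero polynomials over this field. Thus $d\le\max_j\deg\mu_j$. Conversely, applying suitable powers of the operators $Z_n\mapsto Z_{n+1}-\mu_iZ_n$ isolates a nonzero constant multiple of any one sequence $\mu_j^n$. Hence $\deg\mu_j\le d$ for all $j$. So $d=\deg\mu$ for some nonzero eigenvalue $\mu$.

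The characteristic equation reads $\sum_{i=0}^{5^k}f_i(\zeta)\mu^i=0$, with polynomials $f_i$. Two of its nonzero terms must have the same degree. Therefore $d=(\deg f_i-\deg f_j)/(j-i)$ for some $0\le i<j\le5^k$. For rational data, computing $d_n$ at any $n>k\,25^k$ now identifies $d$ through (\ref{sand}).

\section*{Appendix~B; Proof of Theorem~4}
If $\ul0\in\cK$, the taps may all be zero, and the output is then independent of the message. Assume from now on that $\ul0\notin\cK$.

\subsection*{Upper bounds}
Suppose a law of the taps allows the outputs to be split into consecutive groups of size $q$, each with a nonnegative integer variable $\bs\ell$, such that for every $t$ in the group
\begin{equation}
\label{grp}
h(\bs y_t|\bs W,\bs y_1,\dots,\bs y_{t-1})\ge\E[\bs\ell]-O(1),\qquad|\bs y_t|\le O(2^{\bs\ell})+|\bs z_t| .
\end{equation}
Suppose also that $2^{\bs\ell}=O(1+\max_j|\bs x_j|)$, where the maximum is over the inputs that enter the group. Cross-entropy with independent $\mathrm N(0,4^{\bs\ell})$ variables bounds the entropy of the group by $H(\bs\ell)+q\E[\bs\ell]+O(1)$. Each group thus contributes at most $\log(1+\E[\bs\ell])+O(1)$ to $I(\bs W;\ul{\bs y})$. The power constraint and the inequalities of Jensen and Fano give
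\[
C^*\le\tfrac1q\log\log P+O(1).
\]

For (a), use the law and the levels of Section~V with $q=1$. Since $\ul c\in\cV$, we have $|(\ul c*\ul{\bs x})_t|=O(2^{\bs\ell_t})$, so (\ref{grp}) holds.

For (b), take $q=\kappa+1$ and consider a group $[t_0,t_0+\kappa]$. At time $t_0+j$, draw the taps with indices in $[a-\kappa+j,\,b+j]$ independently and uniformly from their intervals, and set the other taps to zero. This range of indices lies in $[0,k]$ and contains $[a,b]$, so the law is admissible. All outputs of the group now involve exactly the same inputs, namely those at positions $[t_0-b,\,t_0+\kappa-a]$. Let $\bs\ell\ge0$ be the least integer such that these inputs have size at most $2^{\bs\ell}$. All radii are positive, so (\ref{grp}) holds.

\subsection*{Lower bounds}
We transmit frames of length $T$ whose amplitudes are powers $\omega^e$, with integer $e$ and $P^{1/4}\le\omega^e\le P^{1/3}$. Let $N$ be the number of such exponents. For large $P$, the frames below satisfy the power constraint. They are designed so that each transmitted exponent $e$ has a designated output whose noiseless part has size in
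\begin{equation}
\label{read}
[\gamma_1\omega^e,\ \gamma_2\omega^e],\qquad\text{where }0<\gamma_1\le\gamma_2\text{ and }\omega:=5\gamma_2/\gamma_1 .
\end{equation}
If $|\bs z_t|\le\gamma_1P^{1/4}/2$, that output has size in $[\gamma_1\omega^e/2,\,2\gamma_2\omega^e]$, which determines $e$.

Suppose there are $M$ possible frames, and a frame can be misread only on an event of probability at most $\epsilon$, these events being independent across frames. A greedy outer code of relative Hamming distance above $4\epsilon$ corrects a fraction $2\epsilon$ of misread frames. By the Gilbert--Varshamov count and the law of large numbers, the rate
\begin{equation}
\label{gv}
\big((1-4\epsilon)\log M-1\big)/T
\end{equation}
is achievable. For constant $\gamma_1,\gamma_2$, we have $\log N=\log\log P+O(1)$ and may take $\epsilon=2T\exp(-\gamma_1^2\sqrt P/8)$.

For (a), separate $\cK$ from the origin. This gives a vector $\ul f$ and constants with $0<\gamma_1\le\langle\ul h,\ul f\rangle\le\gamma_2$ for all $\ul h\in\cK$. Use the frames $\omega^e(f_k,\dots,f_0)$ and read the last output of each. Then (\ref{gv}) applies with $T=k+1$ and $M=N$.

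For (b), let $l:=\lceil\log\log P\rceil$ and $\gamma_2:=\sum_i(|c_i|+r_i)$. A frame has $l$ nonzero symbols, separated by runs of $\kappa$ zeros and followed by $k$ zeros. The symbols are distinct powers $\omega^e$ in monotone order. Thus $M=\binom Nl\ge(N/l)^l$ and $T\le l(\kappa+1)+k$, and frames do not interfere with one another.
\begin{itemize}
\item If $\kappa=a$, use increasing order, put $\gamma_1:=(|c_a|-r_a)/2$, and read the output $a$ slots after each nonzero symbol. The larger symbols have not yet entered the channel.
\item If $\kappa=k-b$, use decreasing order, put $\gamma_1:=(|c_b|-r_b)/2$, and read the output $b$ slots after each nonzero symbol. The larger symbols are at delays of at least $b+\kappa+1=k+1$ and have left the channel.
\end{itemize}
In both cases the desired term has size at least $2\gamma_1\omega^e$, and the smaller symbols contribute at most $\gamma_2\omega^{e-1}\le\gamma_1\omega^e$. So (\ref{read}) holds for all admissible taps, and (\ref{gv}) gives the lower bound in (\ref{ll}).

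For (c), use $l$ consecutive increasing symbols followed by $k$ zeros, and read the output at the time of each symbol. Keep $\gamma_2$ and put $\gamma_1:=l^{-2}$. Then (\ref{read}) holds whenever $|\bs h_{t,0}|\ge2\gamma_1$. For independent uniform taps, this fails with probability at most $2\gamma_1/r_0$, independently over $t$. Hence we may take $\epsilon=O(1/l)$. Now $\omega=O(l^2)$, so $\log N=(1-o(1))\log\log P$, and (\ref{gv}) gives the rate $(1-o(1))\log\log P$.

\end{document}
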